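# Hermite kernel feedback for semilinear heat equations: algebraic rates on infinite-dimensional sets of regular initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Hermite kernel surrogates for the value function overcome the curse of dimensionality, in the number of open-loop solves, for a class of nonlinear PDE control problems. The class consists of heat equations on $(0,1)^d$ with a dissipative polynomial nonlinearity, finitely many actuators in $H^\tau$, $\tau>d$, and a stabilizable linearization. The initial states may fill any set that is bounded in $H^\tau$, closed under uniform convergence, and consists of regular states, i.e. states with a unique and nondegenerate optimal control. Almost every state of finite cost is shown to be regular. With a suitable radial kernel in a Sobolev norm and $n$ exact open-loop solves, the feedback is exponentially stabilizing for large $n$. Its infinite-horizon cost exceeds the optimum by $O(n^{-(2\tau/d-1)+\theta})$ for every $\theta>0$, uniformly on the set. Membership of the value function in the native space is proved rather than assumed, and we find the exact smoothness threshold at which it fails.

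## 1 Introduction

Optimal feedback laws are especially hard to compute for systems governed by partial differential equations (PDEs), because the state has infinitely many components. We consider the optimal control problem (OCP)

$$v(x):=\inf_{\mathbf u}\int_0^\infty \|\mathbf y(t)\|_{L^2}^2+\mathbf u(t)^\top R\,\mathbf u(t)\,dt \tag{1}$$

$$\text{subject to}\quad \dot{\mathbf y}=\alpha\Delta\mathbf y+F(\mathbf y)+\sum_{i=1}^M\mathbf u_i\,b_i,\qquad \mathbf y(0)=x, \tag{2}$$

on $\Omega=(0,1)^d$ with homogeneous Neumann conditions. Where the value function (VF) $v$ is smooth, the optimal feedback is

$$\mathcal K(x;v):=-\tfrac12R^{-1}\big(Dv(x)b_i\big)_{i=1}^M. \tag{3}$$

One open-loop solve yields both $v(x)$ and $Dv(x)$. Data-based methods fit a surrogate to such data and insert it into (3), using neural networks [2], sparse polynomials [3] or, as proposed by Ehring and Haasdonk [1], greedy Hermite interpolation with a radial kernel. The analysis in [1] concerns states in $\mathbb R^N$ and finite time intervals. It assumes that $v$ lies in the reproducing kernel Hilbert space (RKHS), and it bounds the error by the distance within which the data cover the initial states. In the experiment of [1] with an equation of type (2), the initial states are confined to a family with few parameters.

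Later kernel methods for the VF [4, 5] also work in finite dimension. The greedy rates for Sobolev kernels [6, 7] contain a factor $n^{-1/2}$ in every dimension, but the rest of the exponent deteriorates with $N$, and the constant contains the RKHS norm of the target. These results leave open whether the method survives the limit $N\to\infty$.

In infinite dimension, smoothness of value functions near an equilibrium is studied in [8, 9]. Sparse polynomials and neural networks approximate maps that are holomorphic around a Hilbert cube at algebraic rates [10, 11]. Those worst-case bounds lose one order against the decay of the input coefficients, which is $j^{-\tau/d}$ for a ball in $H^\tau$. Kernel methods for analytic parametric maps are studied in [12].

We treat (1)–(2) without discretization. We assume a dissipative polynomial $F$, actuators in $H^\tau$ and a stabilizable linearization (Assumption 1). The kernel measures distances in $H^\sigma$, where $d/2<\sigma<\tau$. The initial states form an *admissible* set: it is bounded in $H^\tau$, closed in $C(\overline\Omega)$, and its states have unique nondegenerate optimal controls. Small balls are admissible, as is every ball on which $v$ is locally $C^{1,1}$. For random initial states with independent, absolutely continuous cosine coefficients, admissible sets exhaust $\{v<\infty\}$ in probability, with no smallness or smoothness hypothesis. There are three results.

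1. The VF lies in the RKHS of every Matérn kernel on every admissible set if $\tau>\sigma+d/2$. Otherwise it lies in the RKHS of no radial kernel, even on a small ball around the origin (Theorem 6).
2. For $\tau>d$ and a suitable smooth radial kernel, $n$ open-loop solves give $v$ and $\nabla v$ with any uniform order below $\tau/d-1/2$. The selection rule of [1] gives any order below $\tau/d$ in the number of centers (Theorem 9).
3. For large $n$ the resulting feedback is exponentially stabilizing, and its infinite-horizon cost converges with twice these orders (Theorem 11).

The main tool is a bound for the RKHS norm of functions with Hilbert–Schmidt Taylor expansions (Theorem 4). It depends on the underlying set only through its Gaussian width. The closest earlier result we know is due to Meckes [13] and amounts to such a bound for the constant function and the kernel $e^{-\|x-y\|}$. Our converse adapts the moment argument of Dette and Zhigljavsky [14].

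Section 2 establishes the regularity of the VF. Section 3 places it in the RKHS and defines the surrogate. Section 4 contains the convergence results, Section 5 applies them to the heat equation of [1], and Section 6 concludes.

## 2 Background on optimal control

Let $X=C(\overline\Omega)$, and let $H^\sigma$ be the domain of $(I-\Delta)^{\sigma/2}$, with norm $\|\cdot\|_\sigma$. We fix $\tau>\sigma>d/2$ and write $H=H^\sigma$ and $\|\cdot\|=\|\cdot\|_\sigma$. Reflection to the torus shows that $H\subset X$ is an algebra and that $\|F(y)\|_\tau\le C(\|y\|_\infty)\|y\|_\tau$. Let $(e_j)$ be the orthonormal cosine basis of $H$, ordered by frequency, with coordinates $x_j$. Then

$$\|x\|_\tau^2\asymp\sum_j j^{2\beta}x_j^2,\qquad \beta:=\frac{\tau-\sigma}{d}. \tag{4}$$

**Assumption 1.** We have $\alpha>0$, $R$ is symmetric positive definite, and $b_1,\dots,b_M\in H^\tau$. The polynomial $F$ has odd degree, negative leading coefficient and $F(0)=0$. With $Bu:=\sum u_ib_i$, the pair $(\alpha\Delta+F'(0),B)$ is exponentially stabilizable in $L^2$.

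This assumption is in force throughout. Let $Q$ be the Riccati operator of the linearized problem [17], and set

$$K_0=-R^{-1}B^*Q,\qquad A=\alpha\Delta+F'(0)+BK_0,\qquad G(y)=F(y)-F'(0)y.$$

The semigroup $e^{tA}$ is exponentially stable on $L^2$. Since $e^{A}$ maps $L^2$ into $H$, it is also exponentially stable on $H$ and $X$.

### Optimal open-loop control

We need three basic facts.

**(a) Bounds.** For $x\in X$ and $\mathbf u\in L^2$, the solution of (2) is global and bounded in $X$ in terms of $\|x\|_\infty$ and $\|\mathbf u\|_{L^2}$. Indeed, subtract the bounded solution of $\dot{\mathbf z}=(\alpha\Delta-1)\mathbf z+B\mathbf u$, $\mathbf z(0)=0$. Constants of large modulus are then super- and subsolutions for $\mathbf y-\mathbf z$. Regarding $F(\mathbf y)/\mathbf y$ as a bounded potential, parabolic smoothing gives

$$\|\mathbf y(t)\|_\infty^2\le C\int_{t-2}^t\big(\|\mathbf y\|_0^2+|\mathbf u|^2\big)\qquad(t\ge2).$$

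So every trajectory of finite cost lies in $Y:=L^2(0,\infty;X)\cap C_0([0,\infty);X)$.

**(b) Holomorphy.** We use $\mathbf w:=\mathbf u-K_0\mathbf y\in L^2$ as the control variable. The mild form of

$$\dot{\mathbf y}=A\mathbf y+G(\mathbf y)+B\mathbf w$$

is a polynomial equation in $Y$. Along a process of finite cost, $G'(\mathbf y(t))\to0$ in $X$. Hence the evolution operator $\Phi$ of $A+G'(\mathbf y(t))$ is exponentially stable on $X$ and $L^2$, and the linearized equation is boundedly invertible in $Y$. By the implicit function theorem, $\mathbf y\in Y$ and the cost $J(x,\mathbf w)$ extend holomorphically to a complex neighborhood of $(x,\mathbf w)$.

**(c) Compactness.** Let $x_n\to x$ in $X$, with processes of bounded cost. Along a subsequence, $\mathbf u_n$ converges weakly. The heat convolution of $B\mathbf u_n$ then converges in $C([0,T];X)$ for each $T$, and so does $\mathbf y_n$ by (a) and Grönwall's lemma. Thus $v$ is lower semicontinuous, and finite infima are attained. By (b), the set $\{v<\infty\}$ is open and $v$ is upper semicontinuous on it.

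The cost is a squared Hilbert norm of $(\mathbf y,\mathbf u)$, so convergence of the costs upgrades weak convergence to strong convergence. Consequently, if $v(x)<\infty$, optimal controls $\mathbf w_n$ for $x_n$ have a subsequence converging in $L^2$ to an optimal control for $x$.

### Optimal closed-loop control

A state $x\in X$ is *regular* if $v(x)<\infty$, the optimal control $\mathbf w^*$ is unique, and $J_{ww}(x,\mathbf w^*)$ is coercive.

**Lemma 1.** *The regular states form an open subset of $X$ that contains $0$ and is invariant under optimal trajectories. Near each regular state, $v$, $\mathbf w^*$ and $\mathbf y^*\in Y$ extend holomorphically in $x$. Along these trajectories $\mathbf u^*=\mathcal K(\mathbf y^*;v)$. Near the origin, $v(x)=\langle Qx,x\rangle_0+O(\|x\|_\infty^3)$.*

*Proof.* At a regular state, the equation $J_w=0$ has a locally unique holomorphic solution branch, on which $J_{ww}$ stays coercive. By (c), all optimal controls of nearby states lie on this branch. This gives openness, holomorphy and $Dv=J_x$.

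The tail of a unique optimal process is again uniquely optimal, by concatenation. Its Hessian is the restriction of $J_{ww}$ to variations supported in $[t,\infty)$. This gives invariance.

The quadratic part of $J$ at $(0,0)$ is $\langle Qx,x\rangle_0+\int\mathbf w^\top R\mathbf w$, which proves the claims about the origin. Finally, add a constant $c\in\mathbb R^M$ to $\mathbf w^*$ on $[t,t+h]$. At a Lebesgue point $t$, the first variation of $J$ is

$$h\big(2\mathbf u^*(t)^\top Rc+Dv(\mathbf y^*(t))Bc\big)+o(h).$$

It vanishes, which yields (3). ∎

The next result shows that regularity is typical. It is an analogue of the finite-dimensional criterion in [15].

**Proposition 2.** *A state $x$ with $v(x)<\infty$ is regular if and only if*

$$\liminf_{t\to0}\frac{v(x+te_j)+v(x-te_j)-2v(x)}{t^2}>-\infty\quad\text{for every } j. \tag{5}$$

*If $x$ is a random element of $H^\tau$ with independent, absolutely continuous coordinates $x_j$, then almost surely either $x$ is regular or $v(x)=\infty$.*

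*Proof.* Regular states satisfy (5) by Lemma 1. For the converse, define the co-state

$$\mathbf p(t)=2\int_t^\infty\Phi(t',t)^*(\mathbf y+K_0^*R\mathbf u)(t')\,dt',$$

which depends smoothly on $(x,\mathbf w)$. The $L^2$-gradients of $J$ are $J_x=\mathbf p(0)$ and $J_w=2R\mathbf u+B^*\mathbf p$, and

$$\begin{aligned}\dot{\mathbf y}&=\alpha\Delta\mathbf y+F(\mathbf y)+\tfrac12BR^{-1}(J_w-B^*\mathbf p),\\ -\dot{\mathbf p}&=\alpha\Delta\mathbf p+F'(\mathbf y)\mathbf p+2\mathbf y+K_0^*J_w.\end{aligned} \tag{6}$$

At an optimum $J_w=0$. Smoothing then shows that $\|\mathbf p(t)\|_\infty$ is bounded and tends to $0$.

We use a uniqueness principle of Agmon–Nirenberg type [16]. Let $S=\operatorname{diag}(\alpha\Delta,-\alpha\Delta)$, and let $\mathbf z\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ for all $T$. Then

$$\|\dot{\mathbf z}-S\mathbf z\|_0\le C\|\mathbf z\|_0\ \text{ and }\ \mathbf z(0)=0\quad\Longrightarrow\quad\mathbf z=0. \tag{7}$$

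To see this, put $\varphi=\lambda(T-t)^2$ and $V=e^\varphi\chi\mathbf z$, with a cutoff $\chi$ equal to $1$ on $[0,T-1]$ and $0$ at $T$. As $S$ is self-adjoint, integrating the cross term by parts gives

$$\int_0^T\|\dot V-(S+\dot\varphi)V\|_0^2\ge2\lambda\int_0^T\|V\|_0^2.$$

Hence $(2\lambda-2C^2)\int\|V\|_0^2\le C'e^{2\lambda}$. Letting $\lambda\to\infty$ forces $\mathbf z=0$ on $[0,T-1]$. In both applications below, $\mathbf z$ has the required regularity by maximal parabolic regularity.

Assume (5), and let $\mathbf w,\bar{\mathbf w}$ be optimal. The numerator in (5) is at most

$$J(x+te_j,\mathbf w)+J(x-te_j,\bar{\mathbf w})-2v(x)=t\langle\mathbf p(0)-\bar{\mathbf p}(0),e_j\rangle_0+O(t^2).$$

So $\mathbf p(0)=\bar{\mathbf p}(0)$. Applying (7) to the difference of the two solutions of (6) gives $\mathbf w=\bar{\mathbf w}$.

Next, we have

$$J_{ww}[\delta\mathbf w,\delta\mathbf w]=\int_0^\infty2\|\delta\mathbf y\|_0^2+2\,\delta\mathbf u^\top R\,\delta\mathbf u+\langle\mathbf p,F''(\mathbf y)\delta\mathbf y^2\rangle_0\,dt.$$

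The coefficients $\mathbf p$ and $G'(\mathbf y)$ vanish at infinity, and $\delta\mathbf w\mapsto\delta\mathbf y$ is compact on bounded time intervals. So $J_{ww}\ge0$ differs from its linear-quadratic counterpart $2R$ by a compact operator. It therefore suffices to show that $J_{ww}$ is injective.

Let $J_{ww}\delta\mathbf w=0$. Using the controls $\mathbf w\pm t\lambda\,\delta\mathbf w$ at $x\pm te_j$, the limit in (5) is at most

$$J_{xx}[e_j,e_j]+2\lambda\langle\delta\mathbf p(0),e_j\rangle_0\qquad\text{for every }\lambda\in\mathbb R.$$

Hence $\delta\mathbf p(0)=0$. Applying (7) to the linearization of (6) gives $\delta\mathbf y=\delta\mathbf p=0$. Then $\delta\mathbf u=0$ and $\delta\mathbf w=0$.

For the last claim, optimal pairs $(x,\mathbf w)$ over a compact segment in $\{v<\infty\}$ form a compact set by (c), and $J_{xx}$ is bounded near that set. So $v$ is semiconcave on the segment, and thus twice differentiable almost everywhere on it. The Borel set of finite-cost states where (5) fails for a given $j$ is therefore null on every line parallel to $e_j$. Fubini's theorem finishes the proof. ∎

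We call a nonempty set *admissible* if it consists of regular states, is bounded in $H^\tau$ and is closed in $X$. Such a set is compact in both $X$ and $H$, and the two topologies agree on it. For a random state as in Proposition 2, inner regularity gives admissible sets whose probability is arbitrarily close to that of $\{v<\infty\}$. As in [1], let $\mathcal T(\mathcal A)$ be the closure of the union of the optimal trajectories starting in $\mathcal A$.

**Lemma 3.** *If $\mathcal A$ is admissible, then so is $\mathcal T(\mathcal A)$, and $\mathbf y^*(t;x)\to0$ in $H$ uniformly in $x\in\mathcal A$.*

*Proof.* By Lemma 1, the map $(t,x)\mapsto\mathbf y^*(t;x)\in X$ is continuous on $[0,\infty]\times\mathcal A$, with value $0$ at $t=\infty$. Its image is compact and consists of regular states. The energy estimate and interpolation give

$$\tfrac12\tfrac{d}{dt}\|\mathbf y^*\|_\tau^2\le-\alpha\|\mathbf y^*\|_{\tau+1}^2+C\|\mathbf y^*\|_\tau^2+|\mathbf u^*|^2\le C\|\mathbf y^*\|_0^2+|\mathbf u^*|^2.$$

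Hence $\|\mathbf y^*(t)\|_\tau^2\le\|x\|_\tau^2+Cv(x)$, and both claims follow. ∎

## 3 On Hermite kernel surrogates

A *radial kernel* on a real Hilbert space is a kernel

$$k(x,y)=\int_{[0,\infty)}e^{-\rho^2\|x-y\|^2/2}\,d\mu(\rho)$$

with a finite measure $\mu\ge0$. By Schoenberg's theorem, these are all continuous radial kernels that are positive definite in every dimension. For a signed measure $\nu$ on a finite-dimensional subspace, with standard Gaussian vector $g$, we have

$$\|\nu\|_k^2:=\iint k\,d\nu\,d\nu=\int\mathbb E|\hat\nu(\rho g)|^2\,d\mu(\rho),\qquad\hat\nu(\omega):=\int e^{i\omega\cdot x}d\nu(x). \tag{8}$$

We recall three facts from [18].

- A function $f$ lies in the RKHS $\mathcal H_k(\mathcal D)$ with norm at most $C$ if and only if $|\nu(f)|\le C\|\nu\|_k$ for all finitely supported $\nu$ on $\mathcal D$.
- Such an $f$ extends to the whole space with the same norm.
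- Products satisfy $\|f_1f_2\|_{k_1k_2}\le\|f_1\|_{k_1}\|f_2\|_{k_2}$.

### A dimension-free bound for the RKHS norm

We call $f$ *$(\Gamma,\delta)$-analytic at $c$* if

$$f(c+z)=\sum_{j\ge0}T_j(z,\dots,z)\quad\text{for }\|z\|<\delta,\qquad\|T_j\|_{\rm HS}\le\Gamma\delta^{-j},$$

with symmetric $j$-linear forms $T_j$ and the Hilbert–Schmidt norm. The *Gaussian width* of $\mathcal D$ is the supremum of $\mathbb E\max_{x\in\mathcal D'}|g\cdot x|$ over finite sets $\mathcal D'\subset\mathcal D$. We consider kernels with

$$d\mu\ge c\,e^{-\rho^a}d\rho\ \text{ on }[\rho_0,\infty)\quad\text{for some } c>0,\ \rho_0\ge1,\ a\in(0,1). \tag{9}$$

All Matérn kernels satisfy (9), since their densities decay algebraically.

**Theorem 4.** *Let $k$ satisfy (9). Let $\mathcal D$ be a subset of a separable Hilbert space with Gaussian width at most $W$, and let $f$ be $(\Gamma,\delta)$-analytic at every point of $\mathcal D$. Then*

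$$\|f\|_{\mathcal H_k(\mathcal D)}\le C\,\Gamma,$$

*where $C$ depends only on $\mu$, $\delta$ and $W$.*

*Proof.* By the first fact above, we may assume that $\mathcal D$ is a finite subset of some $\mathbb R^N$. No constant below depends on $N$.

Fix $q\in(\max\{a,2/3\},1)$. Let $k_1$ and $k_2$ be the radial kernels with density $e^{-\rho^q}$ on $[\rho_0,\infty)$ and on $[0,\infty)$, respectively. If $h(x)=\mathbb E\int_{\mathbb R}c(g,\rho)e^{i\rho g\cdot x}d\rho$ on the support of $\nu$, then (8) and the Cauchy–Schwarz inequality give

$$|\nu(h)|^2\le2\|\nu\|_{k_2}^2\;\mathbb E\int_{\mathbb R}|c(g,\rho)|^2e^{|\rho|^q}d\rho. \tag{10}$$

If $c$ vanishes for $|\rho|<\rho_0$, then $k_2$ may be replaced by $k_1$.

For $\varphi(t)=\int\tilde\varphi(\omega)e^{i\omega\cdot t}d\omega$, put

$$|\varphi|_1=\int|\tilde\varphi|\,e^{|\omega|^q}d\omega,\qquad|\varphi|_2^2=\int|\tilde\varphi|^2e^{|\omega|^q}d\omega.$$

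The weight is submultiplicative, so $|\varphi\psi|_i\le|\varphi|_1|\psi|_i$ for $i=1,2$. Since $q<1$, there is in each dimension a Gevrey cutoff $0\le\chi\le1$ with both norms finite, equal to $1$ on the unit ball and supported in the ball of radius $2$.

*Step 1: plane waves.* We claim that every $\nu$ on $\mathcal D$ satisfies

$$|\hat\nu(\omega)|\le e^{C(1+|\omega|^{2/3})}\|\nu\|_{k_1}. \tag{11}$$

Let $L=2W+1$. The event $E=\{\max_{\mathcal D}|g\cdot x|\le L\}$ has probability at least $1/2$. For $\lambda\ge\rho_0$, let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions with spectrum in $[-\lambda,\lambda]$.

Kovrijkine's form of the Logvinenko–Sereda theorem [21] states that $\|\psi\|_{L^2(\mathbb R)}\le e^{C(1+\ell\lambda)}\|\psi\|_{L^2(U)}$ if $\psi=\Pi\psi$ and $U$ occupies at least half of every interval of length $\ell$. Take $U=\{|t|>2L\}$, $\ell=8L$ and $\chi_L=\chi(\cdot/L)$. Then $\Pi(1-\chi_L)\Pi\ge e^{-C\lambda}$ on the range of $\Pi$. Solve $\Pi(1-\chi_L)\psi=\Pi\chi_L$ in that range, and set

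$$\varphi=\chi_L-(1-\chi_L)\psi.$$

Then $\varphi=1$ on $[-L,L]$, $\tilde\varphi=0$ on $[-\lambda,\lambda]$, and $|\varphi|_2\le e^{C\lambda}$.

For $x\in\mathcal D$ we have $\mathbb P(E)=\mathbb E[1_E(g)\varphi(g\cdot x)]$. Multiply this by $e^{i\omega\cdot x}$ and shift the Gaussian variable by $\omega/\rho$ at each frequency $\rho$:

$$e^{i\omega\cdot x}=\frac1{\mathbb P(E)}\,\mathbb E\int\tilde\varphi(\rho)\,1_E(g-\omega/\rho)\,e^{g\cdot\omega/\rho-|\omega|^2/(2\rho^2)}\,e^{i\rho g\cdot x}\,d\rho.$$

The real exponential has second moment $e^{|\omega|^2/\rho^2}\le e^{|\omega|^2/\lambda^2}$. Thus (10) with $\lambda=\rho_0+|\omega|^{2/3}$ gives (11).

*Step 2: one Taylor series.* We claim that there is $r>0$, depending only on $q$ and $\delta$, such that $f$ has $k_2$-norm at most $C\Gamma$ on $\mathcal D_c=\{x\in\mathcal D:|x-c|\le r\}$ for every $c\in\mathcal D$.

Let $I_j(g)$ be the Wick polynomial of $T_j$. By [19],

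$$\mathbb E[I_j\,(g\cdot z)^j]=j!\,T_j(z,\dots,z),\qquad\|I_j\|_{L^4}\le3^{j/2}\|I_j\|_{L^2}=3^{j/2}\sqrt{j!}\,\|T_j\|_{\rm HS}.$$

The variable $L(g)=1+\max_{x\in\mathcal D_c}|g\cdot(x-c)|$ is $r$-Lipschitz in $g$. Gaussian concentration [20] gives $\|L\|_{L^p}\le1+2W+Cr\sqrt p$.

Put $\varphi_j(t)=\chi(t/L)t^j$. Since $\chi(t)t^j=\chi(t)\,(t\chi(t/2))^j$, the product inequality and a dilation give $|\varphi_j|_2\le(C_qL)^{j+1}$. For $z\in\mathcal D_c-c$,

$$T_j(z,\dots,z)=\mathbb E[I_j\,\varphi_j(g\cdot z)]/j!\,.$$

By (10), Hölder's inequality and translation invariance, the $k_2$-norm of this term on $\mathcal D_c$ is at most

$$\sqrt2\,\Gamma\,\frac{3^{j/2}}{\delta^j\sqrt{j!}}\Big(C_q\big(1+2W+Cr\sqrt{4j+4}\big)\Big)^{j+1}.$$

The $j$-th root of this expression tends to $C_q'r/\delta$. For $r$ a sufficiently small multiple of $\delta$, the series converges.

*Step 3: gluing.* Let $c_1,\dots,c_m$ be a maximal $r/4$-separated subset of $\mathcal D$. Sudakov's inequality [20] gives $m\le e^{CW^2/r^2}$. Let $P$ be the orthogonal projection onto the span of the $c_i$, and put

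$$\chi_i(x)=\chi\big(4(Px-c_i)/r\big),\qquad\psi_i=\chi_i\prod_{l<i}(1-\chi_l).$$

Each $x\in\mathcal D$ is within $r/4$ of some $c_l$. Hence $\sum_i\psi_i=1$ and $|x-Px|\le r/4$ on $\mathcal D$. The latter implies that $\psi_i$ vanishes on $\mathcal D\setminus\mathcal D_{c_i}$.

As a function of at most $m$ variables, $\psi_i$ satisfies $|\psi_i|_1\le C$. Since $q>2/3$, inequality (11) gives $\|\psi_i\|_{\mathcal H_{k_1}(\mathcal D)}\le C$. Let $f_i$ be a norm-preserving $k_2$-extension of $f|_{\mathcal D_{c_i}}$. Then $f=\sum_i\psi_if_i$ on $\mathcal D$, so $\|f\|_{k_1k_2}\le C\Gamma$.

Finally, $k_1k_2$ is radial. Polar coordinates and $\rho_1^q+\rho_2^q\ge(\rho_1^2+\rho_2^2)^{q/2}$ bound its density by $\frac\pi2\rho e^{-\rho^q}1_{\rho\ge\rho_0}$. By (9), $\|\nu\|_{k_1k_2}\le C\|\nu\|_k$, and the theorem follows. ∎

The ellipsoid $\mathcal E=\{\sum x_j^2/a_j^2\le1\}$ has Gaussian width at most $(\sum a_j^2)^{1/2}$. When this sum diverges, the conclusion of Theorem 4 fails for every nonconstant function.

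**Proposition 5.** *Let $a_j>0$ be nonincreasing with $\sum a_j^2=\infty$, and let $f$ be $(\Gamma,\delta)$-analytic at every point of $\mathcal E$. If $f\in\mathcal H_k(\mathcal E)$ for some radial kernel $k$, then $f$ is constant on $\mathcal E$.*

*Proof.* An atom of $\mu$ at $0$ contributes only constants to the RKHS. We may therefore assume $\mu(\{0\})=0$ and show that $f=0$.

Fix $c$ with $\sum c_j^2/a_j^2<1$, and put $h_j=\eta\,a_j^2/\sum_{i\le j}a_i^2$. This sequence is nonincreasing. By the Abel–Dini theorem, $\sum h_j=\infty$ and $\sum h_j^2/a_j^2\le C\eta^2$.

Let $\xi_j$ be independent with a common smooth density supported in $[-1,1]$, and let $\pi_m$ be the law of $c+\sum_{j\le m}h_j\xi_je_j$. For small $\eta$ it is supported in $\mathcal E$. Moreover,

$$W_m(\rho):=\mathbb E|\hat\pi_m(\rho g)|^2=\prod_{j\le m}\mathbb E\,e^{-\rho^2h_j^2(\xi_1-\xi_2)^2/2}\le\prod_{j\le m}\min\Big\{1,\frac{C}{\rho h_j}\Big\}.$$

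These functions decrease to a limit $W_\infty$.

Let $p$ be a real polynomial with $p(0)=1$, and let $\Delta_m$ be the Laplacian in the first $m$ coordinates. Put $\nu_m=p(-\Delta_m/m)\pi_m$. Since $|\Delta_m^lf|\le m^{l/2}\|D^{2l}f\|_{\rm HS}$, we have $\nu_m(f)=\pi_m(f)+o(1)$ as $m\to\infty$. On the other hand, with $g\in\mathbb R^m$,

$$\|\nu_m\|_k^2=\int\mathbb E\big[p(\rho^2|g|^2/m)^2\,|\hat\pi_m(\rho g)|^2\big]d\mu\longrightarrow\int p(\rho^2)^2\,W_\infty\,d\mu.$$

Dominated convergence applies because the integrand is at most $C(1+\rho)^{4\deg p}W_m^{1/2}$, which is uniformly bounded for large $m$.

The $2l$-th moment of $W_\infty\mu$ is at most $C(C/h_{2l})^{2l}$, and $\sum_l h_{2l}=\infty$. So the symmetrization of $W_\infty\mu$, plus a unit mass at $0$, satisfies Carleman's condition. Polynomials are therefore dense in its $L^2$ space [22]. Approximating $1_{\{0\}}$ by even polynomials makes the last integral arbitrarily small.

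As $|\nu_m(f)|\le\|f\|_k\|\nu_m\|_k$, we conclude that $\pi_m(f)\to0$. Letting $\eta\to0$ gives $f(c)=0$, and continuity gives $f=0$ on $\mathcal E$. ∎

### The value function and the RKHS

We return to radial kernels on $H=H^\sigma$.

**Theorem 6.** *Let Assumption 1 hold.*

*(i) If $\tau>\sigma+d/2$, $k$ satisfies (9) and $\mathcal D$ is admissible, then some $\tilde v\in\mathcal H_k(H)$ equals $v$ on an $H^\tau$-neighborhood of $\mathcal D$.*

*(ii) If $\tau\le\sigma+d/2$, then $v\notin\mathcal H_k(\mathcal D)$ for every radial kernel $k$ and every ball $\mathcal D$ of $H^\tau$ centered at $0$.*

*Proof.* We first show that $v$ is $(\Gamma,\delta)$-analytic at all points of an admissible set, with common constants. By Lemma 1, compactness and Cauchy's estimate, its Taylor coefficients there satisfy

$$|T_j(z,\dots,z)|\le\Gamma(\|z\|_\infty/\delta_0)^j\qquad\text{for complex }z.$$

Let $\zeta=\sum_{i\le N}\zeta_ie_i$ with independent standard complex Gaussians $\zeta_i$. Since $\sigma>d/2$, the full random cosine series converges in $X$, so $\mathbb E\|\zeta\|_\infty^{2j}\le C^jj!$ uniformly in $N$ [20]. Let $T_j^N$ be the restriction of $T_j$ to the span of $e_1,\dots,e_N$. Orthogonality of the monomials gives

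$$j!\,\|T_j^N\|_{\rm HS}^2=\mathbb E|T_j(\zeta,\dots,\zeta)|^2\le\Gamma^2\delta_0^{-2j}C^jj!\,.$$

Letting $N\to\infty$ proves the claim.

For (i), the sum of $\mathcal D$ and a small closed ball of $H^\tau$ is admissible, because the regular set is open. By (4) and $\beta>1/2$, it has finite Gaussian width, so Theorem 4 applies. For (ii), a small closed ball around $0$ is an admissible ellipsoid with $a_j\asymp j^{-\beta}$ and $\beta\le1/2$. Since $v$ is not constant on it, Proposition 5 applies. ∎

### A structured surrogate and two greedy selection rules

**Assumption 2.** We have $\tau>\sigma+d/2$, and

$$k(x,y)=\int_0^\infty e^{-\rho^2\|x-y\|^2/2}\,e^{-\rho^a}d\rho\qquad\text{with }\frac2{2\beta+1}<a<1.$$

The sets $\mathcal A$ and $\mathcal D\supset\mathcal T(\mathcal A)$ are admissible.

One may take $\mathcal D=\mathcal T(\mathcal A)$, but this set need not be known exactly. Let $\mathcal D_0\subset\mathcal T(\mathcal A)$ be a finite $\delta$-net in $X$. For small $\delta$ and large $r$, the set

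$$\{x:\|x\|_\tau\le r,\ \operatorname{dist}_X(x,\mathcal D_0)\le\delta\}$$

is also a valid choice. Its description uses a fixed finite number of optimal trajectories.

All moments of $\mu$ are now finite. Hence the elements of $\mathcal H_k(H)$ are smooth, with $\|D^jf(x)\|\le C_j\|f\|_k$. Since $H^\tau$ is dense in $H$, all derivatives of $\tilde v$ and $v$ agree on $\mathcal D$.

Given centers $x_1,\dots,x_n\in\mathcal D$, let $s_n\in\mathcal H_k(H)$ be the function of minimal norm with

$$s_n(x_i)=v(x_i),\quad\nabla s_n(x_i)=\nabla v(x_i)\quad(i\le n),\qquad s_n(x)=\langle Qx,x\rangle_0+O(\|x\|^3). \tag{12}$$

This is the Hermite expansion of [1] with an additional term centered at the origin. Like the structured surrogate of [1], it incorporates the Riccati solution. It is the orthogonal projection of $\tilde v$ onto the closed span of the representers of the conditions (12).

Let $P_n$ be the ordinary power function, for the centers $x_1,\dots,x_n$, of the auxiliary kernel

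$$k_*(x,y)=\int_0^\infty\big(1+4\rho^2+4\rho^4\langle x,y\rangle\big)e^{-\rho^2\|x-y\|^2/2}e^{-\rho^a}d\rho.$$

That is, $P_n(x)=\min_c\|\delta_x-\sum_{i\le n}c_i\delta_{x_i}\|_{k_*}$. Denote the error by

$$E_n(x)=|v(x)-s_n(x)|+\|\nabla v(x)-\nabla s_n(x)\|.$$

**Algorithm 1.** Fix one of the rules (P) and (f). For $n=1,2,\dots$:

1. Choose $x_n\in\mathcal D$ maximizing $P_{n-1}$ under rule (P), or $E_{n-1}$ under rule (f).
2. Solve the open-loop problem at $x_n$.
3. Compute $s_n$ from (12).

Rule (P) does not involve $v$, so $s_n$ requires $n$ open-loop solves. Rule (f) is the selection rule of the Hermite VKOGA in [1]. It consults $v$ on all of $\mathcal D$, so there $n$ counts only the centers.

## 4 Two convergence results for the Hermite kernel method

Assumptions 1 and 2 hold throughout this section. For finitely supported multi-indices $\gamma$, put

$$\phi_{\rho,\gamma}(x)=e^{-\rho^2\|x\|^2/2}\frac{\rho^{|\gamma|}x^\gamma}{\sqrt{\gamma!}},\qquad\Theta(x)=\Big(\sqrt{1+4\rho^2(1+|\gamma|)}\;\phi_{\rho,\gamma}(x)\Big)_{\rho,\gamma}\in L^2(\mu;\ell^2).$$

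Then $k_*(x,y)=\langle\Theta(x),\Theta(y)\rangle$. The scalar power function $P_n$ controls the entire gradient.

**Lemma 7.** *If $f\in\mathcal H_k(H)$ and $\nabla f$ vanish at $x_1,\dots,x_n$, then $|f(x)|+\|\nabla f(x)\|\le2P_n(x)\|f\|_k$.*

*Proof.* Let $\nu=\delta_x-\sum c_i\delta_{x_i}$ realize $P_n(x)$, and let $\|\xi\|=1$. Then $f(x)=\nu(f)$ and $\partial_\xi f(x)=\nu(\partial_\xi f)$. The first functional has norm $\|\nu\|_k\le\|\nu\|_{k_*}$. By (8), the second has squared norm

$$\int\rho^2\,\mathbb E\big[(g\cdot\xi)^2|\hat\nu(\rho g)|^2\big]d\mu.$$

In the normalized Hermite polynomials of $g$, the coefficients of $\hat\nu(\rho g)$ are $i^{|\gamma|}\nu(\phi_{\rho,\gamma})$. Multiplication by $g\cdot\xi$ is the sum of a creation and an annihilation operator, each of norm at most $\sqrt{j+1}$ on the $j$-th chaos [19]. The expectation is therefore at most $4\sum_\gamma(1+|\gamma|)\nu(\phi_{\rho,\gamma})^2$. So the second functional also has norm at most $\|\nu\|_{k_*}$. ∎

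**Lemma 8.** *For every $\beta'<\beta$ there is $C$ such that all $x_1,\dots,x_n\in\mathcal D$ satisfy*

$$\Big(\prod_{i=1}^nP_{i-1}(x_i)\Big)^{1/n}\le Cn^{-\beta'}.$$

*Proof.* We first approximate $\Theta(\mathcal D)$ by a finite-dimensional subspace. Let $\varepsilon$ be small, put $\ell=\log(1/\varepsilon)$, and fix a small $\theta>0$. Discarding $\rho>(3\ell)^{1/a}$ changes $\Theta(x)$ by at most $C\varepsilon$.

By Assumption 2 we can choose $\kappa$ with $2/a-1<\kappa<2\beta$. Put $\lambda_j=1+\ell^{-\kappa}j^{2\beta}$. For the remaining $\rho$ and $x\in\mathcal D$, (4) gives

$$\begin{aligned}\sum_\gamma\lambda^\gamma(1+|\gamma|)\phi_{\rho,\gamma}(x)^2&=\Big(1+\rho^2\sum_j\lambda_jx_j^2\Big)\exp\Big(\rho^2\sum_j(\lambda_j-1)x_j^2\Big)\\&\le C\ell^{2/a}e^{C\ell^{2/a-\kappa}}=e^{o(\ell)}.\end{aligned}$$

Hence discarding the indices outside $\Lambda=\{\gamma:\lambda^\gamma\le\varepsilon^{-2-\theta}\}$ costs at most $C\varepsilon$. With $q=(1+\theta)/(2\beta)$,

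$$\#\Lambda\le\varepsilon^{-(2+\theta)q}\prod_j(1-\lambda_j^{-q})^{-1}.$$

The logarithm of the product is at most

$$\ell^{\kappa/(2\beta)}\int_0^\infty-\log\big(1-(1+t^{2\beta})^{-q}\big)\,dt=o(\ell).$$

Finally, replace the factor $e^{-t}$, where $t=\rho^2\|x\|^2/2\le C\ell^{2/a}$, by its Taylor polynomial of degree $L=O(\ell^{2/a})$. The relative error $e^tt^{L+1}/(L+1)!$ can be made at most $\varepsilon$. The resulting vectors lie in a fixed space of dimension $(L+1)\#\Lambda$.

Since $\theta$ is arbitrary, for every $\beta''<\beta$ and every $m$ the set $\Theta(\mathcal D)$ lies within distance $d_m=Cm^{-\beta''}$ of an $m$-dimensional subspace.

We conclude with a determinant argument in the spirit of [23]. The Gram matrix of $\Theta(x_1),\dots,\Theta(x_n)$ has determinant $\prod_iP_{i-1}(x_i)^2$ and trace at most $Cn$. Its $n-m$ smallest eigenvalues sum to at most $nd_m^2$. For $m\le n/2$, the inequality of arithmetic and geometric means gives

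$$\prod_iP_{i-1}(x_i)^2\le\Big(\frac{Cn}m\Big)^m\Big(\frac{nd_m^2}{n-m}\Big)^{n-m}\le C^nd_m^{2(n-m)}.$$

Take $m=\lceil\theta n\rceil$, with $\theta<1/2$ and $\beta''$ chosen so that $(1-\theta)\beta''>\beta'$. ∎

The first convergence result concerns the VF and its gradient. The extra factor $n^{-1/2}$ for rule (f) comes from the argument of [6].

**Theorem 9.** *Under Assumptions 1 and 2, for every $\beta'<\beta$ there is $C$ such that Algorithm 1 satisfies*

$$\max_{\mathcal D}E_n\le Cn^{-\beta'}\ \text{ with rule (P)},\qquad\min_{i\le n}\max_{\mathcal D}E_i\le Cn^{-\beta'-1/2}\ \text{ with rule (f)}.$$

*Proof.* With rule (P), $\max_{\mathcal D}P_n\le P_{i-1}(x_i)$ for all $i\le n$. Apply Lemma 8, and then Lemma 7 to $\tilde v-s_n$, whose norm is at most $\|\tilde v\|_k$.

With rule (f), the increment $s_i-s_{i-1}$ has zero Hermite data at $x_1,\dots,x_{i-1}$ and the data of $v-s_{i-1}$ at $x_i$. Lemma 7 gives

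$$\max_{\mathcal D}E_{i-1}\le2P_{i-1}(x_i)\|s_i-s_{i-1}\|_k.$$

The increments are orthogonal, so the geometric mean of their first $n$ norms is at most $n^{-1/2}\|\tilde v\|_k$. Take geometric means and use Lemma 8. ∎

The order obtained with rule (P) cannot be improved on the basis of analyticity alone.

**Proposition 10.** *Let $\mathcal D$ contain a ball of $H^\tau$ around $0$, and let $\beta''>\beta$ and $\delta>0$. Consider a deterministic method that uses the second-order Taylor polynomial at $0$ and Hermite data at $n$ adaptively chosen points. Its worst-case uniform error on $\mathcal D$, over the functions that are $(1,\delta)$-analytic at every point of $\mathcal D$, is at least $cn^{-\beta''}$.*

*Proof.* Fix $j\ge3$, and choose $N\le Cn^{1/(j-1)}$ with $N^j/j!\ge2n(N+1)$. Consider the symmetric $j$-linear forms in the first $N$ coordinates whose polynomials have zero Hermite data at the points queried for $f=0$. They form a space $V$ of dimension at least $N^j/(2\,j!)$.

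For a Hilbert–Schmidt orthonormal basis $(T_l)$ of $V$, projection onto the $j$-th chaos gives

$$\sum_l\mathbb E\,T_l(g,\dots,g)^2\ge j!\dim V\ge N^j/2.$$

Since $\mathbb E|g|^{2j}\le C_jN^j$, there are a unit vector $z$ and a unit form $T\in V$ with $T(z,\dots,z)\ge c_j$.

By (4), $cN^{-\beta}z\in\mathcal D$. A fixed multiple of $\pm T$ belongs to the class, and the method cannot distinguish the two signs. Its error is therefore at least $cN^{-\beta j}\ge cn^{-\beta j/(j-1)}$. Choose $j$ large. ∎

The second convergence result concerns the closed loop on the infinite time horizon.

**Theorem 11.** *Under Assumptions 1 and 2, there are $C,\omega>0$ and $\varepsilon_0\in(0,1/2)$ with the following property. Let $s=s_n$ be a surrogate (12) with $\max_{\mathcal D}E_n\le\varepsilon\le\varepsilon_0$. Then for every $x\in\mathcal A$, equation (2) with $\mathbf u=\mathcal K(\mathbf y;s)$ has a global solution. This solution and its cost $J_s(x)$ satisfy*

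$$\|\mathbf y(t)\|\le Ce^{-\omega t}\|x\|,\qquad\sup_{t\ge0}\|\mathbf y(t)-\mathbf y^*(t;x)\|\le C\varepsilon,\qquad J_s(x)-v(x)\le C\varepsilon^2\log\frac1\varepsilon.$$

*In particular, for every $\beta'<(\tau-\sigma)/d$ and all large $n$,*

$$\sup_{x\in\mathcal A}\big(J_s(x)-v(x)\big)\le C_{\beta'}\begin{cases}n^{-2\beta'}&\text{for }s=s_n\text{ under rule (P)},\\ n^{-2\beta'-1}&\text{for the best of }s_0,\dots,s_n\text{ under rule (f)}.\end{cases}$$

*Proof.* For $h\in\{s,\tilde v\}$, put $\kappa_h(y)=\mathcal K(y;h)-K_0y$ and $N_h=G+B\kappa_h$. By Lemma 1, the two closed loops are

$$\dot{\mathbf y}=A\mathbf y+N_s(\mathbf y),\qquad\dot{\mathbf y}^*=A\mathbf y^*+N_{\tilde v}(\mathbf y^*).$$

Both functions $h$ have the Taylor polynomial $\langle Qx,x\rangle_0$ at $0$, and their third derivatives are bounded by $C\|\tilde v\|_k$. Hence $\kappa_h(0)=0$ and $N_h(0)=0$, and

$$\|D\kappa_h(y)\|+\|DN_h(y)\|\le C\|y\|$$

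on bounded subsets of $H$, with $C$ independent of $s$.

Let $\|e^{tA}\|\le C_0e^{-2\omega t}$ on $H$. Choose $r>0$ such that $C_0\|DN_h\|\le\omega$ on the ball of radius $2r$. By Lemma 3, there is $T$ with $\|\mathbf y^*(t;x)\|\le r$ for all $t\ge T$ and $x\in\mathcal A$.

Suppose that $\|\dot{\mathbf z}-A\mathbf z\|\le L(t)\|\mathbf z\|+q(t)$ in the mild sense, where $L\le C$ on $[0,T]$ and $C_0L\le\omega$ afterwards. Grönwall's lemma then gives

$$\|\mathbf z(t)\|\le Ce^{-\omega t}\|\mathbf z(0)\|+C\int_0^te^{-\omega(t-t')}q(t')\,dt'. \tag{13}$$

Applying (13) to $\mathbf y^*$ yields $\|\mathbf y^*(t)\|\le Ce^{-\omega t}\|x\|$. Since $\mathbf y^*$ stays in $\mathcal D$,

$$|\kappa_s(\mathbf y^*(t))-\kappa_{\tilde v}(\mathbf y^*(t))|\le q(t):=C\min\{\varepsilon,e^{-\omega t}\}.$$

As long as $\mathbf z=\mathbf y-\mathbf y^*$ has norm at most $r$, it satisfies (13) with this $q$ and $\mathbf z(0)=0$. So $\|\mathbf z\|\le C\varepsilon$. For small $\varepsilon_0$ this is less than $r$, and the bound persists for all time. In particular, $\|\mathbf y(t)\|\le2r$ for $t\ge T$. Applying (13) to $\mathbf y$ now gives the exponential decay.

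The controls $\mathbf w=\kappa_s(\mathbf y)$ and $\mathbf w^*=\kappa_{\tilde v}(\mathbf y^*)$ satisfy $|\mathbf w-\mathbf w^*|\le C\|\mathbf z\|+q$. By (13) and Young's inequality,

$$\|\mathbf w-\mathbf w^*\|_{L^2}^2\le C\|q\|_{L^2}^2\le C\varepsilon^2\log(1/\varepsilon).$$

We have $J_w(x,\mathbf w^*)=0$, and $J_{ww}$ is bounded near the compact set $\{(x,\mathbf w^*(x)):x\in\mathcal A\}$. Taylor's formula gives the cost estimate. The rates follow from Theorem 9, applied with an exponent between $\beta'$ and $\beta$ to absorb the logarithm. ∎

For $\tau>d$ we may take $\sigma$ arbitrarily close to $d/2$. The cost then converges with any order below $2\tau/d-1$ in the number of solves, and with any order below $2\tau/d$ in the number of centers.

## 5 A model problem: the nonlinear heat equation

The Zeldovich equation in [1] has $d=2$, $\alpha=5$ and $F(y)=\frac12(y^2-y^3)$. We replace its discontinuous actuator profiles by profiles in $H^\tau$. Since $F'(0)=0$, only the constant mode of the linearization fails to decay. Assumption 1 therefore holds as soon as one profile has nonzero mean.

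Let $\tau>2$. By Lemma 1, there is $r_0>0$ such that

$$\mathcal A=\{x:\|x\|_\infty\le r_0,\ \|x\|_\tau\le r\}$$

is admissible for every $r>0$. Proposition 2 supplies admissible sets beyond this range. Theorem 11 shows that, for every $\theta>0$, a stabilizing feedback with cost within $\varepsilon$ of the optimum on all of $\mathcal A$ is obtained from

$$n=O\big(\varepsilon^{-1/(\tau-1)-\theta}\big)$$

open-loop solves.

By comparison, an $\varepsilon$-net of $\mathcal A$ in $H$ has at least $\exp(c\,\varepsilon^{-1/\beta})$ points, as a volume comparison in the first $c\,\varepsilon^{-1/\beta}$ coordinates shows. The surrogate is thus accurate long before its centers cover the initial states.

## 6 Conclusion

For the semilinear heat equations of Assumption 1, Hermite interpolation with a radial kernel yields stabilizing, near-optimal feedback on infinite-dimensional admissible sets. The number of open-loop solves is polynomial in the reciprocal accuracy, and its exponent tends to zero as the initial states and actuators become smoother. For Matérn kernels and small balls of $H^\tau$ around the origin, the RKHS assumption of [1] holds exactly when $\tau>\sigma+d/2$.

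The constants depend on the admissible set and are not explicit. The data are assumed to be exact, and the work for selecting centers and solving the interpolation system is not counted. Discretization errors in the data, kernels based on the $L^2$ distance, and initial states at which the VF is singular are not covered.

## References

[1] T. Ehring, B. Haasdonk. Hermite kernel surrogates for the value function of high-dimensional nonlinear optimal control problems. arXiv:2305.06122.

[2] T. Nakamura-Zimmerer, Q. Gong, W. Kang. Adaptive deep learning for high-dimensional Hamilton–Jacobi–Bellman equations. *SIAM J. Sci. Comput.* 43, 2021.

[3] B. Azmi, D. Kalise, K. Kunisch. Optimal feedback law recovery by gradient-augmented sparse polynomial regression. *J. Mach. Learn. Res.* 22, 2021.

[4] T. Ehring, B. Azmi, B. Haasdonk. Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions. arXiv:2512.07477.

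[5] B. Hamzi, U. Vaidya. Kernel-based LMI approaches to solving the Hamilton–Jacobi–Bellman equation and nonlinear optimal control. arXiv:2603.01084.

[6] T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411.

[7] B. Haasdonk, G. Santin, T. Wenzel, D. Winkle. Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels. arXiv:2601.20407.

[8] T. Breiten, K. Kunisch, L. Pfeiffer. Taylor expansions of the value function associated with a bilinear optimal control problem. *Ann. Inst. H. Poincaré C* 36, 2019.

[9] K. Kunisch, B. Priyasad. Continuous differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints. *Appl. Math. Optim.* 85, 2022.

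[10] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24, 2015.

[11] L. Herrmann, C. Schwab, J. Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950.

[12] G. S. Alberti, M. Holzleitner, L. Rosasco, M. Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.

[13] M. W. Meckes. On the magnitude and intrinsic volumes of a convex body in Euclidean space. arXiv:1904.08923.

[14] H. Dette, A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

[15] P. Cannarsa, H. Frankowska. Local regularity of the value function in optimal control. *Systems Control Lett.* 62, 2013.

[16] S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

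[17] R. F. Curtain, H. Zwart. *An Introduction to Infinite-Dimensional Linear Systems Theory.* Springer, 1995.

[18] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[19] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[21] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 2001.

[22] K. Schmüdgen. *The Moment Problem.* Springer, 2017.

[23] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
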